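# Tight Bounds for the Deterministic Query Complexity of Approximate Pure Equilibria in Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the number of payoff queries needed to find a pure additive $\epsilon$-Nash equilibrium of a congestion game with $n$ players and $d$ facilities. The strategy sets are known and arbitrary, and the facility costs are unknown nondecreasing functions with values in $[0,1]$. The algorithm of Goldberg and Roth uses $2^{O(d)}\epsilon^{-2}\log n$ queries. We give a deterministic algorithm that uses $O(d^7\epsilon^{-1/2}\log(nd/\epsilon))$. The exponent $1/2$ is optimal for deterministic algorithms, which need $\tilde\Omega(\epsilon^{-1/2})$ queries in games with $O(\epsilon^{-1/2})$ players and $O(\log^3(1/\epsilon))$ facilities.

For randomized algorithms we prove a lower bound of $\tilde\Omega(\epsilon^{-1/3})$. Both lower bounds hold even if a query reveals the cost of each facility separately. In that stronger model randomization provably helps, since $O(d^6\epsilon^{-2/5}\log^2(nd))$ queries suffice in expectation. All bounds concern queries, not running time.

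## 1 Preliminaries

A congestion game with $n$ players and $d$ facilities has $nd$ unknown costs, one for each facility and each possible load. When a large population shares a few facilities, one would like to find an equilibrium without observing most of these costs. Goldberg and Roth [9] showed that this is possible for approximate equilibria when $d$ is constant. This paper shows that it is possible with polynomial dependence on $d$, and determines the dependence on the accuracy for deterministic algorithms.

**Notation.** We write $[n]=\{1,\dots,n\}$ and identify a set of facilities with its indicator vector in $\{0,1\}^d$. The notation $\tilde\Omega$ hides powers of $\log(1/\epsilon)$. We assume $n\ge2$, and the target accuracy satisfies $0<\epsilon\le\frac12$.

### 1.1 Congestion games and two kinds of query

Player $i$ has a strategy set $A^i\subseteq\{0,1\}^d$. A profile $s$ has load vector $\ell(s)=\sum_i s_i$. Facility $e$ has a nondecreasing cost function $c_e:[n]\to[0,1]$, and player $i$ pays $\sum_{e\in s_i}c_e(\ell_e(s))$. A *pure $\epsilon$-Nash equilibrium* ($\epsilon$-PNE) is a profile in which no player can lower its cost by more than $\epsilon$. An $\epsilon$-PNE is in particular an $\epsilon$-well-supported Nash equilibrium.

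Put $c_e(j)=0$ for $j\le0$ and $c_e(j)=1$ for $j>n$, and define
$$\phi_e(t)=\int_0^t c_e(\lceil u\rceil)\,du,\qquad \Phi(y)=\sum_e\phi_e(y_e).$$
Each $\phi_e$ is convex and 1-Lipschitz. We abbreviate $\Phi(\ell(s))$ to $\Phi(s)$. This is Rosenthal's potential [16]: when one player deviates, its cost and $\Phi$ change by the same amount.

An algorithm knows the strategy sets but not the costs. A *payoff query* names a profile of all $n$ players and returns each player's total cost, exactly. This is the model of [9]. An *itemized query* also returns $c_e(\ell_e(s))$ for every facility in use. A randomized algorithm must succeed with probability at least $2/3$.

**Observation 1** *Let $X$ be a set of profiles on which the load of each facility $e$ takes at most $k_e$ positive values. Then $\sum_e k_e$ payoff queries determine every player's cost at every profile of $X$.*

**Proof.** These costs are known linear forms in $\sum_e k_e$ unknowns. Choose a basis among the forms, and query one profile for each basis element. □

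Thus $nd$ payoff queries determine the whole game, and $3d$ determine the effect of every unilateral deviation from a given profile.

### 1.2 Related work

Fearnley, Gairing, Goldberg and Savani [8] introduced payoff queries for congestion games. They find exact equilibria of symmetric games on directed acyclic networks with $nd$ queries, some of which omit players. For parallel links they give upper and lower bounds that are logarithmic in $n$. Work on learning congestion games from bandit feedback [5, 6] gives bounds that are polynomial in $n$.

The closest result is Theorem 6 of Goldberg and Roth [9], which uses Multiplicative Weights to find an $\epsilon$-PNE with $2^{O(d)}\epsilon^{-2}\log n$ payoff queries. They suggest that for networks the exponential factor might be made polynomial. That factor comes from searching for a better response, so Observation 1 already removes it. Our main work concerns the dependence on $\epsilon$.

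The factor $\log n$ is omitted from the statement of their theorem, but it arises from their Lemma 1 and it is needed. Take two parallel links, one of constant cost $\frac12$ and one whose cost jumps from 0 to 1 at an unknown load. For $\epsilon<\frac12$ an $\epsilon$-PNE locates the jump, and each query reveals one bit.

Several of our tools are borrowed. The deterministic algorithm uses barycentric spanners [4], the averaging that underlies box splines [7], accuracy certificates [14], and learning by cutting planes [13]. The deterministic adversary adapts the closure argument of Hart and Nisan [11] for their Approximate Sink problem. The randomized lower bound is in the spirit of Aaronson's relational adversary [1]. The randomized algorithm combines Novak's quadrature for monotone functions [15] with descent from a good starting point, as in Aldous [2].

### 1.3 Our results and techniques

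The table gives our bounds for finding an $\epsilon$-PNE, up to factors polynomial in $d$, $\log n$ and $\log(1/\epsilon)$. The lower bounds use $O(\log^3(1/\epsilon))$ facilities and $O(\epsilon^{-1/2})$ players.

| | Payoff queries | Itemized queries |
|---|---|---|
| Deterministic | $\epsilon^{-1/2}$, tight | $\epsilon^{-1/2}$, tight |
| Randomized | between $\epsilon^{-1/3}$ and $\epsilon^{-1/2}$ | between $\epsilon^{-1/3}$ and $\epsilon^{-2/5}$ |

Section 2 proves the deterministic bounds (Theorems 1 and 2), and Section 3 proves the randomized ones (Theorems 3 and 4). We do not determine the randomized exponent.

The square root comes from convexity. On profiles of nearly minimum potential, each load lies in a range that can be cut into about $\epsilon^{-1/2}$ blocks of nearly constant cost. The difficulty is to find these blocks, because payoff queries need not determine the cost of any single facility. We overcome this by constructing a smoothed potential that is still convex and separable, and whose gradient can be computed exactly from $O(d^3)$ payoff queries.

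For the lower bounds, we use binary counters to let one player add a concave function to the potential. This confines the equilibria to a long cycle of states. The changes of potential around the cycle encode a flow on an expander, and every equilibrium reveals a sink of that flow.

## 2 Bounds for deterministic algorithms

### 2.1 Upper bound

We begin with the smoothing.

**Proposition 1** *There are a polytope $P\subseteq[0,n]^d$, depending only on the strategy sets, and nondecreasing functions $\tilde c_e:\mathbb R\to[0,1]$ with the following properties. Let $V$ be the linear span of $P-P$.*

1. *In the maximum norm, every load vector is within $7d^3$ of a point of $P$, and every point of $P$ is within $d$ of a load vector.*
2. *$c_e(\lceil t-2d^2\rceil)\le\tilde c_e(t)\le c_e(\lfloor t+2d^2\rfloor)$ for all $e$ and $t$.*
3. *For any $y\in P$, $O(d^3)$ payoff queries determine $\sum_e w_e\tilde c_e(y_e)$ for all $w\in V$.*

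**Proof.** *Reserving players.* A *move* of player $i$ is a vector $T-S$ with $S,T\in A^i$. The *lift* of $u\in\{0,\pm1\}^d$ is the vector $(u^+,u^-)\in\{0,1\}^{2d}$ of its positive and negative parts.

First choose *observers*. While some unreserved player has a strategy outside the span of the observers' strategies, reserve that player as an observer, with that strategy as its default. There are at most $d$ observers.

Next form $k=3d^2$ *teams*, one after another. While some unreserved player has a move $T-S$ whose lift is outside the span of the lifts of the current team's moves, reserve that player for the team, with default strategy $S$ and move $T-S$. Each team has at most $2d$ members.

At most $7d^3$ players are reserved. Call the others *free*, and let
$$P=b+\sum_{i\text{ free}}\operatorname{conv}(A^i),$$
where $b$ is the sum of the default strategies. Resetting the reserved players to their defaults moves any load vector into $P$, which proves the first half of (1).

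The space $V$ is spanned by the moves of free players. Let $r=\dim V$, and among these moves choose a basis $v_1,\dots,v_r$ of maximum volume. By Cramer's rule, every move of a free player has coefficients in $[-1,1]$ in this basis.

By the Shapley–Folkman lemma [17], any $y\in P$ can be written as $b+\sum_i y_i$ with $y_i\in\operatorname{conv}(A^i)$, and with $y_i\in A^i$ for all but at most $d$ players. Give those players arbitrary strategies. The resulting profile has a load vector $o$ with $\|y-o\|_\infty\le d$, which completes (1). Each altered summand changed by a convex combination of moves, so
$$y=o+\sum_{i=1}^r x_iv_i,\qquad |x_i|\le d.$$

*Smoothing.* Let $\mathbf e_1,\dots,\mathbf e_r$ be the unit vectors of $\mathbb R^r$. Take independent uniform $U_{ij},U'_{ij}\in[0,1]$, and put
$$\xi=\sum_{i<j}\big(U_{ij}(\mathbf e_i+\mathbf e_j)+U'_{ij}(\mathbf e_i-\mathbf e_j)\big),\qquad z=\lfloor x+\xi\rfloor,\qquad L=o+\sum_i z_iv_i,$$
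where the floor is taken coordinatewise. We show that $\mathbb E\,c_e(L_e)$ is a nondecreasing function of $y_e$ alone, for each facility whose load varies on $P$.

Fix $e$ and let $a=(v_{1,e},\dots,v_{r,e})\in\{0,\pm1\}^r$. If $a=0$ then $w_e=0$ for all $w\in V$, and we set $\tilde c_e(t)=c_e(\lceil t\rceil)$. Otherwise consider
$$G(x)=\mathbb E\,c_e(a\cdot\lfloor x+\xi\rfloor),\qquad x\in\mathbb R^r.$$
If $a_i=0$, then $G$ is invariant under translation along $\mathbf e_i$. If $i<j$ and $a_i,a_j\ne0$, let $u=\mathbf e_i-a_ia_j\mathbf e_j$. This is an integer vector with $a\cdot u=0$, so $\tau\mapsto a\cdot\lfloor x'+\tau u\rfloor$ has period 1 for every $x'$. One of the independent terms of $\xi$ averages over a full period, so $G$ is invariant along $u$.

These directions span $a^\perp$. Hence $G(x)=\tilde c_e(a\cdot x)$ for some function $\tilde c_e$. It is nondecreasing, because moving $x$ along $a_i\mathbf e_i$ cannot decrease $a\cdot\lfloor x+\xi\rfloor$. Property (2) holds because
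$$|a\cdot\lfloor x+\xi\rfloor-a\cdot x|\le r(2r-1)\le2d^2.$$
Finally, choose an integer vector $x^\circ$ with $a\cdot x^\circ=o_e$. Then $L_e=a\cdot\lfloor x^\circ+x+\xi\rfloor$, so $\mathbb E\,c_e(L_e)=\tilde c_e(y_e)$.

*Simulation.* The distribution of $z$ is known, so for (3) it suffices to determine $\sum_e w_ec_e(L_e)$ for every possible $L$. The vector $L$ need not be the load vector of any profile. However, $|z_i|\le3d$, so $L=o+u_1+\dots+u_k$, where each $u_j$ is zero or a move of a free player. Define
$$F(u_1,\dots,u_k)=\sum_e w_e\,c_e\Big(o_e+\sum_j u_{j,e}\Big).$$
For any integer $p$ and $u\in\{0,\pm1\}$ we have
$$c_e(p+u)=c_e(p)+u^+\big(c_e(p+1)-c_e(p)\big)+u^-\big(c_e(p-1)-c_e(p)\big).$$
So $F$ is affine in the lift of each argument. The lift of $u_j$ is a known linear combination of the lifts of team $j$'s moves. Substituting in each argument in turn, we express $F(u_1,\dots,u_k)$ as a known linear combination of values $F(u'_1,\dots,u'_k)$, where $u'_j$ is zero or the move of one member of team $j$.

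Each vector $o+\sum_j u'_j$ is the load vector of an actual profile. Since $w$ lies in the span of the observers' strategies, $F(u'_1,\dots,u'_k)$ is a known linear combination of the observers' costs in that profile. All these load vectors are within $k$ of $o$, so by Observation 1, $d(2k+1)$ queries suffice. □

We will minimize convex functions without seeing their values. The next proposition is standard (see [14]). It uses Grünbaum's theorem [10], which implies that a halfspace whose boundary passes through the centroid of a convex body contains at most $2/3$ of its volume.

**Proposition 2** *Let $f$ be convex on $P$. Suppose an oracle returns, at any point of $P$, the restriction to $V$ of a subgradient $g$ with $|g\cdot(y-y')|\le B$ for all $y,y'\in P$. For $0<\delta\le B/2$, a point with value at most $\min_P f+\delta$ can be found with $O(d\log(B/\delta))$ calls.*

**Proof.** Start with the body $P$, and measure volume in its affine hull. At step $t$, obtain $g_t$ at the centroid $y_t$ of the current body, and keep the part where $g_t\cdot(z-y_t)\le0$. If $g_t$ vanishes on $V$ then $y_t$ is optimal and we stop. After $O(d\log(B/\delta))$ steps, less than a fraction $(\delta/B)^d$ of the volume remains.

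Every $z\in P$ then has $g_t\cdot(y_t-z)\le\delta$ for some $t$, since otherwise all of $z+\frac\delta B(P-z)$ would remain. By the minimax theorem there is a probability vector $\alpha$, computable from the answers, with $\sum_t\alpha_tg_t\cdot(y_t-z)\le\delta$ for all $z\in P$. Convexity gives $f(\sum_t\alpha_ty_t)\le f(z)+\delta$. □

To learn about one facility, we subtract $\beta$ times its load from the smoothed potential and see where the minimizer moves. We call $\beta$ a *tilt*. Put $R=2d^2+1$ and $\Delta=21d^4$.

**Proposition 3** *Let $0<\delta\le1$. Using $O(d^4\log(nd/\delta))$ payoff queries for each, we can find a profile $s^0$ and, for any given facility $e$ and $\beta\in[-1,1]$, a number $t(e,\beta)$, such that the following hold.*

*(a) If $\beta<\beta'$, then $c_e$ varies by at most $\beta'-\beta+2\delta$ on the integers in $[t(e,\beta)+R,\ t(e,\beta')-R]$.*

*(b) Every profile $s$ satisfies $\Phi(s)\ge\Phi(s^0)+\beta\big(\ell_e(s)-t(e,\beta)\big)-\Delta$.*

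**Proof.** Let $\psi_e(t)=\int_0^t\tilde c_e(u)\,du$ and $\Psi(y)=\sum_e\psi_e(y_e)$. Then $\Psi$ is convex, with subgradient $(\tilde c_e(y_e))_e$ at $y$. By Proposition 1(2), for $t\ge0$ we have $\phi_e(t-2d^2)\le\psi_e(t)\le\phi_e(t+2d^2)$. Hence $|\Psi-\Phi|\le2d^3$ on $P$.

Using Propositions 1(3) and 2, minimize $\Psi(y)-\beta y_e$ over $P$ to within $\delta$, and let $t(e,\beta)$ be the $e$-th coordinate of the result. Also minimize $\Psi$ to within $\delta$, and let $s^0$ be a profile whose load vector is within $d$ of the result. Then
$$\Phi(s^0)\le\min_P\Psi+1+2d^3+d^2.$$

Let $h(u)=\min\{\Psi(y):y\in P,\ y_e=u\}$, defined on an interval, and write $t=t(e,\beta)$. For every $u$ in that interval,
$$h(u)\ge h(t)+\beta(u-t)-\delta.\tag{1}$$

For (b), take $y\in P$ within $7d^3$ of $\ell(s)$. Then $\Phi(s)\ge\Psi(y)-9d^4$, and (1) gives
$$\Psi(y)\ge\min_P\Psi+\beta(\ell_e(s)-t)-7d^3-1.$$
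The error terms sum to at most $\Delta$.

For (a), write $t'=t(e,\beta')$. We may assume $t'\ge t+2R$. The function $h-\psi_e$ is convex, being a partial minimum of the convex function $\sum_{f\ne e}\psi_f(y_f)$. Therefore
$$\begin{aligned}
\tilde c_e(t'-1)-\tilde c_e(t+1)&\le[\psi_e(t')-\psi_e(t'-1)]-[\psi_e(t+1)-\psi_e(t)]\\
&\le[h(t')-h(t'-1)]-[h(t+1)-h(t)]\\
&\le\beta'-\beta+2\delta,
\end{aligned}$$
where the last step applies (1) to both tilts. By Proposition 1(2), every integer $j\in[t+R,t'-R]$ has $\tilde c_e(t+1)\le c_e(j)\le\tilde c_e(t'-1)$. □

Set
$$K=\lceil\sqrt{4d/\epsilon}\,\rceil,\qquad\gamma=1/K^2,\qquad W=(\Delta+1)K.$$
Apply Proposition 3 with $\delta=\gamma$, and let $t_{e,j}=t(e,j\gamma)$ for $j=-K,\dots,K$. Call a profile $s$ *central* if
$$t_{e,-K}-W<\ell_e(s)<t_{e,K}+W\quad\text{for all }e.$$

For each facility $e$, partition $[n]$ into *blocks* as follows. Every integer within $R$ of some $t_{e,j}$, or within $W+1$ of $t_{e,-K}$ or $t_{e,K}$, is a block by itself. The maximal runs of remaining integers are the other blocks. If a block contains both $\ell_e(s^0)$ and $\ell_e(s^0)+1$, split it between them.

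Over all facilities there are $D=O(d^5K)$ blocks. A vector $\theta\in\mathbb R^D$ assigns a cost to each block, and we write $\Phi_\theta$ for the resulting Rosenthal potential. It is linear in $\theta$.

> **BLOCK LEARNING**
>
> Compute $s^0$, the numbers $t_{e,j}$ and the blocks. Let $\Theta=[-1,2]^D$, and repeat:
>
> 1. Let $\hat\theta$ be the centroid of $\Theta$, and let $s$ be a profile minimizing $\Phi_{\hat\theta}$.
> 2. If $s$ is not central, put $s'=s^0$.
> 3. If $s$ is central, evaluate all deviations from $s$ with $3d$ queries. If none gains more than $\epsilon$, output $s$. Otherwise let $s'$ be the result of one that does.
> 4. Keep only those $\theta\in\Theta$ with $\Phi_\theta(s)-\Phi_\theta(s')\ge\Phi_{\hat\theta}(s)-\Phi_{\hat\theta}(s')$.

Figure 1: Deterministic algorithm for $\epsilon$-PNE

**Theorem 1** *In any congestion game with $n$ players, $d$ facilities and nondecreasing facility costs in $[0,1]$, Algorithm* BLOCK LEARNING *finds an $\epsilon$-PNE using $O(d^7\epsilon^{-1/2}\log(nd/\epsilon))$ payoff queries.*

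**Proof.** Any output is an $\epsilon$-PNE, so it remains to bound the number of iterations. By Proposition 3(b) with $\beta=\pm1/K$,
$$\Phi(s)\ge\Phi(s^0)+1\quad\text{whenever $s$ is not central.}\tag{2}$$

Call a block of $e$ *flat* if $c_e$ varies by at most $3\gamma$ on it. We claim that every $i\in[n]$ with $t_{e,-K}-W-1<i<t_{e,K}+W+1$ lies in a flat block. Singletons are flat. If $i$ is not a singleton then $t_{e,-K}<i<t_{e,K}$. Let $j$ be the largest index with $t_{e,j}<i$. The run containing $i$ lies in $[t_{e,j}+R,\ t_{e,j+1}-R]$, so it is flat by Proposition 3(a).

Define $\theta^*$ by giving each block above $\ell_e(s^0)$ the largest value of $c_e$ on it, and each other block the smallest. For every profile $s$,
$$\Phi_{\theta^*}(s)-\Phi_{\theta^*}(s^0)\ge\Phi(s)-\Phi(s^0).\tag{3}$$
Let $\Theta^*=\{\theta:\|\theta-\theta^*\|_\infty\le\gamma/n\}$. We show that whenever step 4 is reached, $\Phi_\theta(s)-\Phi_\theta(s')>0$ for all $\theta\in\Theta^*$.

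*Case 1: $s$ is not central.* By (2) and (3), the difference is at least $1-d\gamma>0$.

*Case 2: $s$ is central.* The true gain $\Phi(s)-\Phi(s')$ exceeds $\epsilon$. It is a signed sum of at most $d$ costs, each at load $\ell_e(s)$ or $\ell_e(s)+1$, and hence each in a flat block. Replacing these costs by their values under $\theta$ changes the sum by at most $4d\gamma\le\epsilon$.

Since $\Phi_{\hat\theta}(s)-\Phi_{\hat\theta}(s')\le0$, step 4 keeps all of $\Theta^*$ and cuts $\Theta$ by a hyperplane through its centroid. Comparing the volumes $3^D$ and $(2\gamma/n)^D$ shows that there are $O(D\log(n/\gamma))$ iterations. They use $O(d^6K\log(n/\gamma))$ queries. Computing the numbers $t_{e,j}$ uses $O(d^5K\log(nd/\gamma))$ more. □

### 2.2 Lower bound

Both of our lower bounds reduce from one search problem.

**The sink problem.** Let $\rho$ be a large integer. There are $m=\Theta(\log\rho)$ shifts $r_1,\dots,r_m\in[\rho-1]$ such that $|\sum_k\omega^{r_k}|\le m/20$ for every $\rho$-th root of unity $\omega\ne1$. Indeed, as in [3], uniformly random residues satisfy this with high probability by Hoeffding's inequality, and they are all nonzero with probability at least $1-m/\rho$.

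Let $\Gamma$ be the bipartite multigraph with left and right vertex sets $[\rho]$, in which edge $(k,i)$ joins right vertex $i$ to the left vertex congruent to $i+r_k$ modulo $\rho$. It is $m$-regular. Its biadjacency matrix is circulant, so its second singular value is at most $m/20$.

An input assigns a weight $\sigma_{k,i}\in[-A,A]$ to each edge, and a query reveals one weight. For a left vertex $v$, let $\operatorname{net}(v)$ be the sum of the weights at $v$. For a right vertex, let it be minus that sum. The task is to find a *sink*, meaning a vertex with $\operatorname{net}(v)>-8m$. One exists because $\sum_v\operatorname{net}(v)=0$.

Our games consist mostly of *tokens*, which are players with two strategies, *active* and *inactive*. The tokens form groups $g=0,\dots,2m$ of sizes $N_g\le\rho$. The *state* $x$ lists the number $x_g$ of active tokens in each group. The next lemma lets one further player choose an affine function of the state and add it to the potential. For now, costs may exceed 1.

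**Lemma 1** *Let $M$ and $\Lambda$ be positive integers. Suppose that switching any one token changes the potential of the existing facilities by at most $M$. Let $\mathcal F$ be a finite set of affine functions of the state, with integer linear coefficients in $[-M,M]$ and integer constant terms in $[-\Lambda,\Lambda]$.*

*We can add one player, the* pricer, *with one strategy for each $f\in\mathcal F$, and $O(m\log\rho\log(2M)+\log(2\Lambda))$ facilities with nonnegative nondecreasing costs of size $O(M\rho\log\rho+\Lambda)$. The additions depend only on the group sizes, $M$, $\Lambda$ and $\mathcal F$. Certain token configurations are called* tidy, *and:*

1. *In every 1-PNE the tokens are tidy.*
2. *If the tokens are tidy with state $x$ and the pricer plays $f$, the new facilities contribute $f(x)$ to the potential, up to a fixed constant.*
3. *From a tidy configuration, any $x_g$ can be changed by $\pm1$ within $[0,N_g]$ by switching one token, so that the result is tidy.*

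**Proof.** We describe the construction for one group, and mostly omit the index $g$. Number its tokens $1,\dots,N$. The *level* of a token is the number of trailing zeros in the binary expansion of its number, so levels range over $0,\dots,\lfloor\log_2\rho\rfloor$. Let $n_k$ be the number of tokens of level $k$, let $z_k$ of them be active, and put
$$b_k=z_k-\sum_{j>k}z_j.$$
Then $\sum_k2^kb_k=\sum_kz_k=x_g$. A configuration is *tidy* if every $b_k$, in every group, lies in $\{0,1\}$.

Activating a token of level $k$ raises $b_k$ by one and lowers $b_0,\dots,b_{k-1}$ by one. By induction, if exactly the first $x_g$ tokens are active, then $b$ is the binary expansion of $x_g$. Since $b$ determines $z$, every tidy configuration has the same counts $z_k$ as such an initial segment. This proves (3). Taking all tokens active also shows that $o_k:=\sum_{j>k}n_j\le n_k$.

A facility *of type $k$* is used by the active tokens of level $k$ and the inactive tokens of higher levels. The tokens put load $b_k+o_k$ on it. Let $W_k=12M(k+1)2^k$, so that
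$$W_k-\sum_{j<k}W_j=12M(2^{k+1}-1)\ge12M2^k.$$
For each level $k$ we add the following facilities.

- *Meters.* For each $i\ge0$ with $2^i\le2M$, add a facility of type $k$ that costs 0 up to load $o_k+1$ and $2^{k+i}$ above it. In a tidy configuration it contributes $2^{k+i}b_k$ if the pricer uses it, and 0 otherwise.
- *A wall.* This facility has type $k$. It costs 0 up to load $o_k$, $W_k$ at load $o_k+1$, and $2W_k$ above that. It always contributes $W_k\big(b_k+\operatorname{dist}(b_k,\{0,1\})\big)$.
- *An offset.* This facility is used by the inactive tokens of level $k$ and has constant cost $M+W_k-\sum_{j<k}W_j$. Together the offsets contribute $-Mx_g-\sum_kW_kb_k$, up to a constant.

Suppose $f$ has coefficient $\lambda$ on $x_g$. The pricer's strategy $f$ uses the meters $(k,i)$ for all $k$ and all $i$ such that $2^i$ occurs in the binary expansion of $\lambda+M$. In a tidy configuration these contribute $(\lambda+M)x_g$. The strategy also pays $f(0)+\Lambda$, using private facilities whose costs are powers of two. Summing the contributions proves (2).

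For (1), suppose some $b_k\notin\{0,1\}$. If $b_k\ge2$, then some token of level $k$ is active. If $b_k\le-1$, then $z_k<o_k\le n_k$, so some token of level $k$ is inactive. Switching that token lowers $W_k\operatorname{dist}(b_k,\{0,1\})$ by $W_k$. The corresponding terms of lower levels rise by at most $\sum_{j<k}W_j$. The meters change by at most $\sum_{j\le k}4M2^j<8M2^k$. The term $-Mx_g$ and the existing facilities change by at most $M$ each. So the potential falls by at least $2M2^k>1$. □

**Proposition 4** *Let $A$ be an integer with $4\le A\le\rho^2$. Each input $\sigma$ of the sink problem defines a congestion game with $O(\rho\log\rho)$ players, $O(\log^3\rho)$ facilities and nondecreasing costs in $[0,1]$, whose strategy sets do not depend on $\sigma$. An itemized query can be answered from $2m$ weights. There is a constant $c>0$ such that, for $\epsilon\le c/(A\rho^2\log^2\rho)$, a sink can be read off from any $\epsilon$-PNE.*

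**Proof.** Take $N_0=\rho$, and $N_k=r_k$ and $N_{m+k}=\rho-r_k$ for $k\in[m]$. The *tour* starts at $x=0$, raises $x_0,x_1,\dots,x_{2m}$ in turn to their maxima by unit steps, and then lowers them to zero in the same order. It is a simple cycle along edges of the box of states. Write $x^+$ for the successor of a state $x$ on the tour.

*The unknown costs.* For $g\in[2m]$, facility $h_g$ is used by the active tokens of group 0. It is also used by the active tokens of group $g$ if $g\le m$, and by the inactive tokens of group $g$ if $g>m$. Its load $p_g(x)$ is at most $\rho+N_g$. At load $j\le\rho+N_g$ it costs $2Aj+\tau_g(j)$, and its cost is constant beyond that. For $k\in[m]$ the values $\tau$ are as follows.

| | $j\le N_g$ | $N_g<j\le\rho$ | $j>\rho$ |
|---|---|---|---|
| $g=k$ | $4$ | $\sigma_{k,\,j-r_k}$ | $-4$ |
| $g=m+k$ | $-4$ | $\sigma_{k,\,j}$ | $4$ |

These costs are positive and nondecreasing. They are the only costs that depend on $\sigma$, so a query reveals at most $2m$ weights. Their contribution to the potential is $q(x)+H(x)$, where
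$$q(x)=A\sum_gp_g(x)\big(p_g(x)+1\big),\qquad H(x)=\sum_g\sum_{j=1}^{p_g(x)}\tau_g(j).$$
Switching a token changes $q$ by at most $8mA\rho$ and $H$ by at most $2mA$. Put $M=12mA\rho$.

Consider the change of $H$ along the tour. A group $g\ge1$ is raised while $x_0=\rho$ and lowered while $x_0=0$. By the table, each such step changes $H$ by $-4$.

Associate the step that raises $x_0$ to $j$ with left vertex $j$. It changes $H$ by
$$\sum_k\big(\tau_k(j)+\tau_{m+k}(j+\rho-r_k)\big).$$
Associate the step that lowers $x_0$ from $i$ with right vertex $i$. It changes $H$ by
$$-\sum_k\big(\tau_k(i+r_k)+\tau_{m+k}(i)\big).$$
In each summand, one term is the weight of the $k$-th edge at the associated vertex $v$, and the other is $\pm4$. So the change is at most $\operatorname{net}(v)+4m$. Therefore
$$H(x^+)-H(x)\le-4\quad\text{unless the step from $x$ is associated with a sink.}\tag{4}$$

*The pricer.* Let $x$ be a state on the tour, and suppose its step changes coordinate $g$ by $\eta=\pm1$. For a state $y$, put $u=\eta(y_g-x_g)$ and
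$$f_x(y)=M\sum_{g'\ne g}|y_{g'}-x_{g'}|-q(x)-u\big(q(x^+)-q(x)-2\big).$$
This is affine on the box, because $x_{g'}\in\{0,N_{g'}\}$ for $g'\ne g$. Its coefficients are integers, the linear ones are at most $M$ in absolute value, and $|f_x(0)|=O(m^2A\rho^2)$. Apply Lemma 1 to these functions.

Let $I_x$ be the edge of the box that contains $x$ and $x^+$. For states $y\in I_x$ we have
$$q(y)+f_x(y)=\alpha u(u-1)+2u$$
for some $\alpha\ge A$. This equals 0 at $x$, equals 2 at $x^+$, and is at least 2 at every other state of $I_x$. For $y\notin I_x$, a unit step towards $I_x$ lowers both $q+f_x$ and $q+f_x+H$ by at least $M-8mA\rho-2mA\ge2$.

*The equilibria.* Take a 1-PNE, with state $y$ and pricer strategy $f_x$. The tokens are tidy, and on tidy configurations the potential is $q+H+f_x$ up to a constant. By Lemma 1(3) and the preceding paragraph, $y\in I_x$, so $y$ is on the tour. Next, $x=y$, since otherwise the pricer gains at least 2 by switching to $f_y$. Finally, a token can move the state to $x^+$, changing the potential by $2+H(x^+)-H(x)$. By (4) this gains at least 2 unless the step is associated with a sink. So the equilibrium identifies a sink.

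All costs are $O(A\rho^2\log^2\rho)$. Dividing by this bound completes the proof. □

**Theorem 2** *There is a constant $C$ such that the following holds for all sufficiently small $\epsilon$, all $n\ge C\epsilon^{-1/2}$ and all $d\ge C\log^3(1/\epsilon)$. Every deterministic algorithm that finds an $\epsilon$-PNE in congestion games with $n$ players and $d$ facilities makes $\Omega(\epsilon^{-1/2}/\log^2(1/\epsilon))$ queries in the worst case, even if its queries are itemized.*

**Proof.** We first show that the sink problem with $A=16$ needs at least $Q=\lfloor\rho/20\rfloor$ deterministic queries.

By the expander mixing lemma [12], the number of edges between left and right vertex sets $X$ and $Y$ is at most $m|X||Y|/\rho+\frac m{20}\sqrt{|X||Y|}$. Hence
$$\text{every set $U$ of at most $\rho/10$ vertices spans at most $m|U|/20$ edges.}\tag{5}$$

The adversary keeps a set $S$ of *settled* vertices. Exactly the edges that touch $S$ have fixed weights. Every settled vertex has $\operatorname{net}(v)\le-8m$, and every other vertex has at most $m/8$ edges into $S$.

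When an edge is queried, the adversary adds one of its endpoints to $S$ as a *seed*. It then repeatedly adds any vertex with more than $m/8$ edges into the current set. As long as there have been at most $Q$ seeds, fewer than $Q$ other vertices are ever added. Otherwise some set of at most $2Q$ vertices would span more than $Qm/8$ edges, contradicting (5).

By (5), every nonempty subset of the newly added vertices contains a vertex with at most $m/10$ edges inside that subset. So the new vertices can be ordered so that each has at most $m/10$ edges to earlier new vertices. Process them in this order. When $v$ is processed, at most $m/8+m/10<m/4$ of its edges are fixed. Give each remaining edge at $v$ the weight $\pm16$ that contributes $-16$ to $\operatorname{net}(v)$. Then $\operatorname{net}(v)\le-12m+4m=-8m$, and the invariants are restored.

If the algorithm stops after fewer than $Q$ queries, the adversary uses its output as one more seed and then fixes the remaining weights arbitrarily. The output is not a sink.

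Now take $\rho=\Theta(\epsilon^{-1/2}/\log(1/\epsilon))$, small enough for Proposition 4 to apply. Finding an $\epsilon$-PNE requires at least $Q/(2m)=\Omega(\rho/\log\rho)$ queries. To reach exactly $n$ players and $d$ facilities, add facilities of cost zero and players confined to one of them. □

By Observation 1, the assumption on $n$ cannot be weakened by more than a polylogarithmic factor.

## 3 Bounds for randomized algorithms

### 3.1 Lower bound

When $A$ is constant, a constant fraction of the vertices are sinks, and random sampling finds one quickly. We therefore use larger weights to hide a single sink.

**Theorem 3** *There is a constant $C$ such that the following holds for all sufficiently small $\epsilon$, all $n\ge C\epsilon^{-1/3}$ and all $d\ge C\log^3(1/\epsilon)$. Every randomized algorithm that finds an $\epsilon$-PNE in congestion games with $n$ players and $d$ facilities makes $\Omega(\epsilon^{-1/3}/\log^3(1/\epsilon))$ queries in the worst case, even if its queries are itemized.*

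**Proof.** By the singular value bound, $\Gamma$ has diameter $O(\log\rho)$. Also, for some even $T=O(\log\rho)$, a random walk of $T$ steps from any left vertex ends within total variation distance $0.01$ of a uniform left vertex. Put $J=16m\rho$.

*A distribution over inputs.* Let $Z$ be the space of weightings with $\operatorname{net}\equiv0$. For a left vertex $t$, let $f_t$ be the weighting orthogonal to $Z$ whose net value is $J-8m$ at $t$ and $-8m$ elsewhere. Routing $8m$ units from every vertex to $t$ along shortest paths gives these net values, and $f_t$ has the least Euclidean norm among such weightings. Hence $\|f_t\|_2=O(J\log\rho)$.

Let $\mu_t$ be the law of $f_t+100JT\,\zeta$, where $\zeta$ is a standard Gaussian vector in $Z$. Under $\mu_t$ the only sink is $t$. For some integer $A=O(\rho\log^3\rho)$, all weights lie in $[-A,A]$ with probability at least $0.99$.

Suppose a randomized algorithm solves the sink problem with $Q$ queries. Let it stop if it sees a weight out of range, and otherwise let it finish by querying the $m$ edges at its output. Fixing its random choices gives a decision tree of depth at most $Q+m$. For uniform $t$ and $\sigma\sim\mu_t$, the best such tree queries all edges at $t$ with probability at least $0.66$.

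*Moving the sink.* Given $t$, and independently of $\sigma$, take a random walk of $2T$ steps from $t$ to a vertex $t'$. Let $E_1$ be the event that the tree queries an edge of the walk, and that the first such edge occurs in the first half of the walk. Define $E_2$ in the same way for the second half. The walk starts with an edge at $t$, so
$$\Pr[E_1]+\Pr[E_2]\ge0.66.$$

Given $t$ and $\sigma$, the queried edges are fixed, and the midpoint of the walk is within $0.01$ of uniform. Each step of a walk from a uniform left vertex uses a uniform edge. Hence
$$\Pr[E_2]\le0.01+\frac{(Q+m)T}{m\rho}.$$

To bound $\Pr[E_1]$, fix the walk. Let $\chi$ be the weighting that counts each right-to-left traversal as $+1$ and each left-to-right traversal as $-1$. Its net value is $\mathbf 1_{t'}-\mathbf 1_t$, and $\|\chi\|_2\le2T$. So $f_t+J\chi-f_{t'}$ is the projection of $J\chi$ onto $Z$, and has norm at most $2JT$. By Pinsker's inequality for Gaussians, the law of $\sigma+J\chi$ is within $0.01$ of $\mu_{t'}$ in total variation.

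The tree makes the same queries on $\sigma$ and on $\sigma+J\chi$, up to and including its first query on the walk. Therefore $\Pr[E_1]$ changes by at most $0.01$ if the input is drawn from $\mu_{t'}$ instead of $\mu_t$. Reversing the walk preserves its distribution, and exchanges both its endpoints and its halves. This gives $\Pr[E_1]\le\Pr[E_2]+0.01$.

The three inequalities imply $Q+m=\Omega(m\rho/T)$. Take $\rho=\lfloor\epsilon^{-1/3}/\log^2(1/\epsilon)\rfloor$, so that Proposition 4 applies for small $\epsilon$. Each query to the game costs $2m$ weights, so $\Omega(\rho/\log\rho)$ queries are needed. Pad the game as in Theorem 2. □

### 3.2 Upper bound

With itemized queries, sampling estimates the potential accurately enough to beat the bound of Theorem 2.

**Theorem 4** *In any congestion game with $n$ players, $d$ facilities and nondecreasing facility costs in $[0,1]$, a randomized algorithm that never errs finds an $\epsilon$-PNE using $O(d^6\epsilon^{-2/5}\log^2(nd))$ itemized queries in expectation.*

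**Proof.** The attainable loads of a facility form an interval of integers. One itemized query reveals its cost at any positive attainable load.

*Windows.* Apply Proposition 3 with $\delta=2^{-\lceil\log_2n\rceil}$, for every facility and the tilts $\pm\delta,\pm2\delta,\pm4\delta,\dots,\pm1$. This takes $O(d^5\log^2(nd))$ queries. Let $I_e$ be the interval of attainable loads $j$ that satisfy $\beta(j-t(e,\beta))\le\Delta$ for all these tilts. Call a profile *admissible* if $\ell_e\in I_e$ for all $e$. By Proposition 3(b), every minimizer of $\Phi$ over profiles is admissible.

Among the positive elements of $I_e$, make a singleton of each one within $R$ of some $t(e,\beta)$ or within $\Delta$ of $t(e,\pm1)$. This gives $O(d^4\log n)$ singletons and leaves $O(\log n)$ runs. As in Theorem 1, each run lies in $[t(e,\beta)+R,\ t(e,\beta')-R]$ for two consecutive tilts $\beta<\beta'$.

Define the *area* of an interval as its number of elements times the variation of $c_e$ on it. If $\beta>0$, the run has variation at most $3\beta$ by Proposition 3(a), and at most $\Delta/\beta$ elements by the definition of $I_e$. The case $\beta'<0$ is symmetric. If $(\beta,\beta')=(-\delta,\delta)$, the area is at most $4\delta n\le4$. So every run has area at most $3\Delta$.

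*Sampling.* Let $K=\lceil\epsilon^{-2/5}\rceil$ and $\eta=\Delta/K^2$. Starting from the runs, repeatedly halve any interval of area more than $\eta$. Two queries determine an area, since costs are monotone. Within one run, the intervals at depth $i$ are disjoint, and any that is split has at most a $2^{1-i}$ fraction of the run's length. So at most $\min\{2^i,6K^2/2^i\}$ of them are split. Summing over $i$, the runs of $e$ yield $N=O(K\log n)$ pieces.

Query each singleton. In each piece, query an independent uniformly random load, and use the answer as the estimate $\hat c_e$ on the whole piece. The sum of $\hat c_e-c_e$ over a piece has mean zero. Its absolute value, and that of the sum over any part of the piece, is at most $\eta$. Let $X_e$ be the largest absolute sum of $\hat c_e-c_e$ over an initial segment of $I_e\setminus\{0\}$. Doob's maximal inequality gives
$$\mathbb E X_e\le2\eta\sqrt N+\eta.$$

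*Descent.* The estimates determine the potential difference between any two admissible profiles to within $2\sum_eX_e$. Let $s$ be an admissible profile of least estimated potential. Then
$$\mathbb E\Big[\Phi(s)-\min_{s'}\Phi(s')\Big]=O\big(d^5K^{-3/2}\sqrt{\log n}\big).$$
From $s$, repeatedly make a deviation that gains more than $\epsilon$, until none exists. Each step takes $3d$ queries and lowers $\Phi$ by more than $\epsilon$. Since $K^{-3/2}/\epsilon\le\epsilon^{-2/5}$, the descent takes $O(d^6\epsilon^{-2/5}\sqrt{\log n})$ queries in expectation. The earlier stages are also within the stated bound. □

## 4 Further work

The main remaining question is the randomized exponent. It lies in $[\frac13,\frac25]$ for itemized queries and in $[\frac13,\frac12]$ for payoff queries. Theorem 4 samples individual facility costs, and we do not know how to replace that step with payoff queries.

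Our algorithms minimize a potential over all profiles, so they do not provide the computational efficiency of [9]. Proposition 1 also combines exact answers with coefficients that may be large. It would be useful to reach the bound of Theorem 1 in polynomial time, and to understand the effect of noise.

Our lower bounds apply to pure equilibria with general strategy sets. We do not know whether they extend to mixed or correlated equilibria, or to network games with several origin–destination pairs.
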